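# On phase locking in large excitatory integrate-and-fire networks with α-pulses and in their phase reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase-locked states (one spike per neuron per period) of $N$ identical, globally coupled leaky integrate-and-fire neurons are studied, together with those of the corresponding Kuramoto-Daido model. The coupling is through excitatory α-pulses of width $1/\alpha$, with any fixed drive $a>1$ and any fixed strength $0<g<1$. We prove that, once $N+\alpha$ is large, every locked state is linearly unstable, except possibly splay states and solitary states, in which one neuron fires just before all the others. Stable solitary states exist up to an asymptotically sharp size $N_c$, equal to $0.298\ldots\times\alpha(1-g)/(a-1)$ for the neurons. Above this size, and beyond the instability of the splay state, a large network has no stable locked state, and almost no trajectory converges to a locked state.

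## I. Introduction

Identical oscillators coupled through a common field are among the simplest systems in which collective motion can be studied [1,2]. A standard example is the network of leaky integrate-and-fire (LIF) neurons with excitatory α-pulses. For broad pulses the neurons fire one after another at equal intervals, in the so-called splay state [3]. When the inverse pulse width $\alpha$ is raised, this state gives way to self-consistent partial synchronization (SCPS), where the neurons and the mean field have different frequencies [4,5].

Politi and Rosenblum [6] reduced this network (their model A) to a Kuramoto-Daido ensemble (their model C). They showed that, at weak coupling, the two behave alike in the splay state, in full synchrony, and in SCPS. These regimes do not exhaust the possibilities. A finite network can also lock into an uneven firing pattern, with clusters of various sizes. The continuum counterparts of such patterns, the solutions with zero probability flux, are set aside in Ref. [6]. It is natural to ask which patterns can be stable, and whether the two models agree on this. The answer decides whether the SCPS seen in a finite network can end in locking.

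Some pieces are known. The locking conditions are classical [7,8], as is the sign criterion for the splitting of a synchronous group [9]. For $N=2$, excitation destabilizes synchrony, and fast pulses replace antiphase firing by a state with a small lag [7]. Two-cluster states of the LIF model were examined in Ref. [10]. In a study of the splay state, Zillmer et al. [11] noticed that the limits $N\to\infty$ and $\alpha\to\infty$ do not commute, and introduced the scaling $\alpha\propto N$.

The closest work is that of Chen, Engelbrecht and Mirollo [12]. They found attracting states with clusters of sizes $N-1$ and $1$. With a reduction built around zero coupling and with numerical computations, they also described all the bifurcations for $N=2,3,4$. For sinusoidally coupled oscillators a classification of attractors has been proved [13], but it relies on a Möbius group structure that LIF neurons lack. We know of no classification for large LIF networks.

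In this paper we obtain one, for both models, whenever $N+\alpha$ is large enough. The coupling need not be weak, and no ansatz is made on the firing pattern. Only two kinds of locked state can avoid linear instability: the splay state and the $(N-1,1)$ state of Ref. [12], which we call *solitary*, borrowing the term from Ref. [14]. We also find the asymptotic network size at which the stable solitary state disappears.

In section II the two models are put in a common form. Section III contains the classification, and section IV its dynamical consequences. Section V lists what remains open. The longer proofs are given in five appendices.

## II. Models and locked regimes

Throughout, $a>1$ and $0<g<1$ are fixed, while $N\ge2$ and $\alpha>0$ vary.

### A. The integrate-and-fire model

Model A is
$$
\dot u_i=a-u_i+gE,\qquad \ddot E+2\alpha\dot E+\alpha^2E=\frac{\alpha^2}{N}\sum_{\rm spikes}\delta(t-t_{\rm spike}).\tag{1}
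$$
When $u_i$ reaches 1, neuron $i$ emits a spike and $u_i$ is reset to 0. A spike of age $s$ contributes $\sigma(s)/N$ to the field and $gk(s)/N$ to every potential, where
$$
\sigma(s)=\alpha^2s\,e^{-\alpha s},\qquad k(s)=\int_0^se^{-(s-t)}\sigma(t)\,dt ,\tag{2}
$$
and $\sigma=k=0$ for $s\le0$. Thus $k\in C^1(\mathbb R)$, $k'=\sigma-k$, and $0\le k\le\min(1,\alpha^2s^2/2)$. For $\alpha>1$ and $s\geq 0$,
$$
k(s)=\theta e^{-s}F\big((\alpha-1)s\big),\qquad F(y)=1-(1+y)e^{-y},\qquad \theta=\frac{\alpha^2}{(\alpha-1)^2}.\tag{3}
$$
Given a period $T$, we write
$$
K(s)=\sum_{l\in\mathbb Z}k(s+lT),\qquad c_0=\frac1{e^T-1}.
$$

### B. The Kuramoto-Daido model

Let $\nu$ be the unique positive solution of $1/(e^{1/\nu}-1)=a-1+g\nu$. Model C is [6]
$$
\dot\phi_i=\nu+\frac gN\sum_jG(\phi_i-\phi_j),\qquad G(x)=\int_0^1\Gamma(\phi)S(\phi-x)\,d\phi ,\tag{4}
$$
with $\Gamma(\phi)=\nu e^{\phi/\nu}/(a+g\nu)$ and $S(\phi)=\sum_l\sigma((\phi+l)/\nu)-\nu$. In this model we always take $T=1/\nu$. Since $K+K'$ is the periodized pulse, the integral is elementary:
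$$
G(x)=\frac{\nu^2(e^T-1)}{a+g\nu}\,\big[K(-Tx)-\nu\big].\tag{5}
$$
In particular $G$ is $C^1$ on the circle. (Ref. [6] reports a jump of $G'$ at the origin; by Eq. (5) it is $G''$ that jumps.) In the variables $s_i=t-T\phi_i$, which play the role of firing times,
$$
\dot s_i=-\gamma\Big[\frac1N\sum_jK(s_i-s_j)-\nu\Big],\qquad \gamma=\frac{g\nu(e^T-1)}{a+g\nu}>0 .\tag{6}
$$

### C. Locking conditions

A *locked state* of model A is a $T$-periodic solution in which neuron $i$ fires exactly at the times $s_i+T\mathbb Z$. A locked state of model C is a solution with constant phase differences.

Neurons that fire together form a *cluster*, which may consist of one neuron. From now on the index $i$ labels the $n$ clusters, with times $s_1<\dots<s_n<s_1+T$ and population fractions $m_i$. The gaps are $h_i=s_{i+1}-s_i$, indexed cyclically. A *splay state* has $N$ equally spaced clusters. A *solitary state* has two clusters, of sizes $1$ and $N-1$, and its *lead* $\Delta$ is the time from the single spike to the next collective one.

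Put $U(s)=\sum_jm_jK(s-s_j)$, so that the field is $E=U+U'$. Integrating Eq. (1) over one period gives $(1-e^{-T})[a+gU(s_i)]=1$. This condition is also sufficient for locking, because $\dot u_i>0$ whenever $u_i\le1$. In model C, Eq. (6) requires the values $U(s_i)$ to coincide. Hence, in both models, the locked states are the solutions of
$$
U(s_i)=V\quad(i=1,\dots,n),\qquad c_0=b+\kappa V,\tag{7}
$$
where $V$ is unknown and
$$
(b,\kappa)=(a-1,\ g)\ \text{ in model A},\qquad (b,\kappa)=(a-1+g\nu,\ 0)\ \text{ in model C}.
$$
The function $K$ is an average of translates of the periodized exponential, so $c_0\le K\le c_0+1$. With Eq. (7) this gives
$$
V_*:=\frac b{1-\kappa}\le c_0\le V\le\frac{b+1}{1-\kappa}.\tag{8}
$$
Thus $T$ and $V$ stay in compact subsets of $(0,\infty)$, whatever $N$, $\alpha$ and the state are. We write $E_i=E(s_i)$ and $p_i=U'(s_i)=E_i-V$.

### D. Linear stability

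A locked state is *unstable* if it has a Floquet exponent with positive real part. It is *stable* if all exponents have negative real part, apart from a simple zero due to time translation.

For complex $\lambda$, set $c=c_0-\kappa\lambda$ and $w=e^Tc/(1+c)$, and define
$$
\Lambda_{ij}(\lambda)=(\lambda+p_i)\delta_{ij}-m_j\sum_{l\ge0}w^lk'(s_i-s_j+lT),\qquad \chi=\det\Lambda .\tag{9}
$$
In model C, $w=1$, and we let $\mathcal D$ be the half-plane $\operatorname{Re}\lambda>0$. In model A we let $\mathcal D=\{|w|<1\}$, which is the open disc with diameter $(0,1/(g\sinh T))$. In both cases $(0,V]\subset\mathcal D$. Moreover $\chi(0)=0$, since the rows of $\Lambda(0)$ sum to zero.

**Lemma 1.** *A locked state is unstable if and only if $\chi$ has a zero in $\mathcal D$, or $p_i<0$ for some cluster of two or more neurons. It is stable if $p_i>0$ for all such clusters and the only zero of $\chi$ in $\overline{\mathcal D}$ is a simple one at the origin.*

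The proof, in appendix A, applies to any choice of the first cluster.

We also need the threshold $\alpha_c$ of the infinite splay state. Let
$$
\Sigma(\mu)=\frac{\nu\mu}{1+\mu}\Big(\frac{\alpha}{\alpha+\mu}\Big)^2,
$$
where the last factor is 1 for $\alpha=\infty$. In model C, $\alpha_c=-1+\sqrt{1+4\pi^2\nu^2}$ [6]; one has $\operatorname{Re}\Sigma(2\pi i\nu)>0$ exactly when $\alpha>\alpha_c$. In model A the characteristic equation of Ref. [3] can be written as
$$
\frac1{e^{1/\nu}-1}-\frac1{e^{(1+\mu)/\nu}-1}=g\,\Sigma(\mu).\tag{10}
$$
Here $\alpha_c$ denotes the smallest nonnegative number such that Eq. (10) has a root with $\operatorname{Re}\mu>0$ for every $\alpha>\alpha_c$. It is finite (appendix B).

## III. Classification of the locked states

Let $f(y)=F(y)/y$, with $f(0)=0$ and $f'(0)=1/2$. The function $yF'-F$ vanishes at 0, has derivative $y(1-y)e^{-y}$, and tends to $-1$. Hence $f$ increases up to a point $y_*$ and decreases afterwards. This point solves $e^y=1+y+y^2$, so that $y_*=1.793\ldots$ and $f(y_*)=0.298\ldots$ Define
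$$
N_c=\frac{f(y_*)}{V_*}\,\alpha=
\begin{cases}f(y_*)\,\alpha\,(1-g)/(a-1)&\text{in model A},\\[2pt]
f(y_*)\,\alpha/(a-1+g\nu)&\text{in model C}.\end{cases}\tag{11}
$$

**Theorem.** *Consider model A or model C, and let $0<\varepsilon<1$. There is a constant $C=C(a,g,\varepsilon)$ such that the following holds whenever $N+\alpha\ge C$.*

*(i) A locked state that is not unstable is either a splay state or a solitary state with lead $\Delta<2/\alpha$.*

*(ii) If $N\ge(1+\varepsilon)N_c$, every locked state other than a splay state is unstable. If also $\alpha\ge\alpha_c+\varepsilon$, every locked state is unstable.*

*(iii) If $N\le(1-\varepsilon)N_c$, exactly one locked state, up to relabeling and time shifts, is not unstable. It is solitary and stable.*

### A. Cluster states

The starting point is an inequality valid for all $N$ and $\alpha$.

**Lemma 2.** *In every locked state and for every $i$,*
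$$
\min(E_i,E_{i+1})\le\frac{V}{1+e^{-T}\alpha^2h_i^2/24}.\tag{12}
$$

*Proof.* Take $s_i=0$, $h=h_i$ and $x=s/h$. Since $(e^sU)'=e^sE$ and $U(0)=U(h)=V$, the number $V$ is the mean of $E$ over the gap with weight $e^s$. In the variable $x$, the normalized weight is at least $e^{-T}$. Inside the gap $e^{\alpha s}E$ is affine, so
$$
E=E_i\,(1-x)e^{-\alpha hx}+E_{i+1}\,x\,e^{\alpha h(1-x)} .
$$
Use $e^t\ge1+t$ in the first coefficient and $e^t\ge1+t+t^2/2$ in the second. Their sum is then at least $1+\alpha^2h^2x(1-x)^2/2$. Averaging gives Eq. (12). ∎

So $\min(p_i,p_{i+1})<0$. By Lemma 1, a state is unstable unless each cluster of two or more neurons is both preceded and followed by a single neuron. This already excludes synchrony and all states without single neurons.

### B. Overlapping pulses: the splay state

When many pulses overlap, a discrete maximum principle forces equal spacing (appendix B).

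**Proposition 1.** *Take a sequence of locked states, none unstable, with $N/(1+\alpha)\to\infty$. Then they are eventually splay states, and $\limsup\alpha\le\alpha_c$.*

### C. Narrow pulses: the solitary state

For narrow pulses, collective perturbations must be examined as well. States with many clusters are excluded in appendix C, and the remaining ones are analyzed in appendix D.

**Proposition 2.** *Take a sequence of locked states, none unstable, with $\alpha\to\infty$ and $N=O(\alpha)$. Then they are eventually solitary, and $y=(\alpha-1)\Delta$ satisfies*
$$
\limsup y\le y_*,\qquad f(y)=(1+o(1))\,NV_*/\alpha .\tag{13}
$$

Equation (13) expresses a balance. The leader has delivered a charge proportional to $F(\alpha\Delta)/N$ by the time the others fire, and this must offset a repulsion proportional to $V_*\Delta$. If $N$ is too large, one neuron cannot supply enough charge. The converse is proved in appendix E.

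**Proposition 3.** *Let $\alpha\to\infty$ and $NV_*/\alpha\to\beta<f(y_*)$. For small fixed $\delta>0$ there is eventually exactly one solitary state with $(\alpha-1)\Delta\le y_*+\delta$, and it is stable.*

*Proof of the Theorem.* Suppose that one of the claims fails along a sequence with $N+\alpha\to\infty$. On a subsequence, either $N/(1+\alpha)\to\infty$, or $\alpha\to\infty$ and $N/\alpha$ has a finite limit.

In the first case, Proposition 1 gives (i) and (ii), and the hypothesis of (iii) eventually fails. In the second case, Proposition 2 gives (i), since $y_*<2$. It also gives (ii), because Eq. (13) forces $\limsup N/N_c\le1$. Together with Proposition 3 it gives (iii). ∎

## IV. Consequences for partial synchronization

**Corollary 1.** *In either model, let $N+\alpha\ge C$, $N\ge(1+\varepsilon)N_c$ and $\alpha\ge\alpha_c+\varepsilon$. Then the initial conditions whose trajectories converge to a locked state have Lebesgue measure zero.*

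*Proof.* We use the center-stable manifold theorem [15]. If a fixed point of a $C^1$ local diffeomorphism has a multiplier outside the unit circle, then the points whose forward orbits stay in a small neighborhood of it lie in a $C^1$ disc of lower dimension.

In model C, apply this to the time-one map of the phase differences. In model A, apply it to the return map on a section through a point of the locked orbit where no neuron fires. By appendix A, the evolution between two spike-free instants is a $C^1$ local diffeomorphism.

Nearby locked states are fixed points of the same map, so countably many such neighborhoods serve for all locked states. A trajectory that converges to a locked state must therefore meet one of countably many lower-dimensional discs. The initial conditions that do so form a null set. ∎

In this region, therefore, the unlocked motion of a typical trajectory is not a transient that ends in locking. Below $N_c$ the situation is different, as shown in appendix E.

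**Corollary 2.** *In model C, let $N\le(1-\varepsilon)N_c$ and let $\alpha$ be large enough, depending on $a,g,\varepsilon$. If initially $0<s_i-s_1\le y_*/\alpha$ for all oscillators $i\ne1$, the trajectory converges to the stable solitary state led by oscillator 1.*

For fixed $N$ and $\alpha\to\infty$, Eq. (13) gives $\Delta\sim2NV_*/\alpha^2$ in both models. The stable state is then much closer to synchrony than one pulse width.

The two models have the same list of possible stable locked states, and their thresholds (11) agree as $g\to0$. For $g>0$ the thresholds always differ. Indeed $\nu>1/(e^{1/\nu}-1)=a-1+g\nu$, which implies $a-1+g\nu>(a-1)/(1-g)$. For the values $a=1.3$ and $g=0.1$ used in Ref. [6], $N_c\approx0.90\,\alpha$ in model A and $N_c\approx0.79\,\alpha$ in model C. If $N/\alpha$ has a limit strictly between the two slopes, the neurons eventually have a stable locked state while the phase oscillators have none.

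## V. Summary and open problems

For large $N+\alpha$, the excitatory LIF network with α-pulses and its Kuramoto-Daido reduction can lock stably only in a splay state or in a solitary state. At fixed large $N$, all locked states are unstable on a range of $\alpha$ that starts just above $\alpha_c$ and ends at a value proportional to $N$. Beyond it, stable locking reappears in solitary form.

Three limitations should be kept in mind. First, the constant $C$ comes from a compactness argument and is not explicit. We do not know whether splay and solitary states are the only stable ones for all $N$ and $\alpha$. Second, Corollary 1 does not identify the attractor as SCPS. It does not exclude heteroclinic cycles, or periodic orbits with several spikes per neuron. Third, the Winfree and δ-pulse models of Ref. [6] are not covered.

## Appendix A: The characteristic determinant

In this appendix indices label neurons. Let $\Lambda^{(N)}$ be the $N\times N$ matrix (9), with $m_j=1/N$. On vectors that are constant in each cluster it acts as $\Lambda$. On vectors supported in one cluster and of zero sum it acts as $\lambda+p_i$. Hence
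$$
\det\Lambda^{(N)}=\chi\prod_{\rm clusters}(\lambda+p_i)^{Nm_i-1}.\tag{A1}
$$
In model C the Jacobian of Eq. (6) is $-\gamma\Lambda^{(N)}(0)$, and $\Lambda^{(N)}(\lambda)=\lambda+\Lambda^{(N)}(0)$. This proves Lemma 1 for that model.

In model A let $X=(u_1,\dots,u_N,E,\dot E)$. Between spikes $\dot X=\mathsf LX+{\rm const}$, and $\mathsf L$ has the eigenvalues $-1$ and $-\alpha$. A spike of neuron $j$ adds a fixed vector $\mathsf b_j$, which lowers $u_j$ by 1 and raises $\dot E$ by $\alpha^2/N$. For $t>0$, the $u_i$ component of $e^{\mathsf Lt}\mathsf b_j$ is $gk(t)/N-\delta_{ij}e^{-t}$.

Choose the origin so that $0<s_i<T$, and let $X^{\rm free}$ be the spike-free evolution of $X(0)$. The perturbed firing times solve
$$
u_i^{\rm free}(t_i)+\frac gN\sum_jk(t_i-t_j)=1 .
$$
These equations are $C^1$, even at simultaneous spikes. Their Jacobian with respect to the $t_j$ is
$$
\mathsf D_{ij}=(a-1+gE_i)\delta_{ij}-\frac gNk'(s_i-s_j),
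$$
which is triangular with positive diagonal. So $X(T)=X^{\rm free}(T)+\sum_je^{\mathsf L(T-t_j)}\mathsf b_j$ is a $C^1$ function of $X(0)$, with derivative
$$
\mathsf M=e^{\mathsf LT}-\mathsf B\mathsf D^{-1}\mathsf C .
$$
Here column $j$ of $\mathsf B$ is $-\mathsf Le^{\mathsf L(T-s_j)}\mathsf b_j$, and row $i$ of $\mathsf C$ is the $u_i$ row of $e^{\mathsf Ls_i}$.

The same argument gives $C^1$ dependence along any trajectory. Each spike multiplies the Jacobian determinant by $(a+gE)/(a-1+gE)>0$; for simultaneous spikes this follows by continuity. The evolution is thus a local diffeomorphism.

For $|z|>\max(e^{-T},e^{-\alpha T})$ and $w=1/z$, expanding the resolvent gives
$$
\big[\mathsf C(z-e^{\mathsf LT})^{-1}\mathsf B\big]_{ij}=-\frac gN\sum_{l\ge1}w^lk'(s_i-s_j+lT)-c\,\delta_{ij},
$$
because $\sum_{l\ge1}w^le^{-lT}=c$. By Eq. (7), $a-1+gE_i-c=g(\lambda+p_i)$. The matrix determinant lemma now yields
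$$
\det(z-\mathsf M)\,\det\mathsf D=g^N\det(z-e^{\mathsf LT})\,\det\Lambda^{(N)}(\lambda).
$$
The map $\lambda\mapsto z$ is Möbius. It sends $\mathcal D$ onto $\{|z|>1\}\cup\{\infty\}$ and $0$ to $1$. The point $z=\infty$ corresponds to $\lambda=V+b/g$, where $\Lambda^{(N)}$ is triangular and invertible. With Eq. (A1), this proves Lemma 1. ∎

## Appendix B: Overlapping pulses

We prove Proposition 1. Here and in appendix C we use the function $Y(s)=e^{\alpha s}[E(s)-V]$. It satisfies
$$
Y''=\alpha^2e^{\alpha s}\Big[\sum_{j,l}m_j\,\delta(s-s_j-lT)-V\Big],\tag{B1}
$$
and it vanishes inside every gap, since $V$ is a weighted mean of $E$ there.

### 1. The gaps are short

Suppose $p_i<0$, and put the origin at $s_i$. By Lemma 1, $m_i=1/N$. On the preceding gap $Y$ is concave and has a zero, while $Y(0)=p_i<0$. Hence $Y'(0-)<0$ and $Y'(0+)<\alpha^2/N$. On the following gap, therefore,
$$
Y(s)\le p_i+\alpha^2s/N-\alpha^2Vs^2/2 .
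$$
Since $Y$ has a zero there, $-p_i\le\alpha^2/(2N^2V)$. This bound is trivial when $p_i\ge0$, so it holds for all $i$. Lemma 2 now gives $h_i=O(1/N)$. In particular $h_i\to0$ and $\alpha h_i\to0$, uniformly in $i$.

### 2. The gaps are equal

Set $\ell_i=NVh_i$ and $A_i=-6N^2Vp_i/\alpha^2$. On the gap of length $h=h_i$, the function $v(x)=6[U(s_i+hx)-V]/(\alpha^2Vh^3)$ satisfies
$$
(\partial_x+h)(\partial_x+\alpha h)^2v=-6,\qquad v(0)=v(1)=0,
$$
with $v'(0)=-A_i/\ell_i^2$ and $v'(1)=-A_{i+1}/\ell_i^2$.

For $h=\alpha h=0$ the solutions are $v=-x(x-1)(x-r)$, with $r\in\mathbb R$. They obey
$$
-v'(0)-v'(1)=1,\qquad v''(0)=2[1-v'(0)],\qquad -v''(1)=2[1-v'(1)].
$$
For small $(h,\alpha h)$ the solution is still determined by either end slope. It depends affinely on that slope and analytically on $(h,\alpha h)$. Since $U''$ jumps by $\alpha^2m_i$ at $s_i$, we obtain
$$
\ell_i^2=\rho_1A_i+\rho_2A_{i+1},\tag{B2}
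$$
$$
3Nm_i=\Big(\rho_3\ell_i+\rho_4\frac{A_i}{\ell_i}\Big)+\Big(\rho_5\ell_{i-1}+\rho_6\frac{A_i}{\ell_{i-1}}\Big).\tag{B3}
$$
Each $\rho$ is a fixed analytic function of $(h,\alpha h)$, equal to 1 at the origin. It is evaluated at $h_i$ for $\rho_1,\dots,\rho_4$ and at $h_{i-1}$ for $\rho_5,\rho_6$.

Let $A_+=\max A_i$ and $A_-=\min A_i$. By Lemma 2, $A_+>0$, so the maximum is attained at a single neuron. There Eq. (B3) gives $3\ge(4-o(1))\sqrt{A_+}$. If some $A_i\le0$, Eqs. (B2) and (B3) would give $3\le3Nm_i\le(2+o(1))\sqrt{A_+}$, a contradiction. So all $A_i$ are positive and all clusters are single neurons.

Equations (B2) and (B3) now read
$$
3+o(1)=\Phi(A_i,A_{i-1})+\Phi(A_i,A_{i+1}),\qquad \Phi(A,A')=\frac{2A+A'}{\sqrt{A+A'}} .
$$
The function $\Phi$ increases with $A'>0$. Evaluating at the maximum and at the minimum gives $\Phi(A_+,A_-)\le(1+o(1))\Phi(A_-,A_+)$, that is,
$$
2A_++A_-\le(1+o(1))(2A_-+A_+).
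$$
Hence $A_+/A_-\to1$. It follows that $A_i\to1/2$ and $\ell_i\to1$, uniformly in $i$.

Near these values, the implicit function theorem solves Eq. (B2) for $\ell_i$ as a function of $(A_i,A_{i+1})$. This function is the same for all $i$ and tends to $\sqrt{A_i+A_{i+1}}$ in $C^1$. Equation (B3) becomes $\Xi(A_{i-1},A_i,A_{i+1})=3$, where $\nabla\Xi=\frac14(1,10,1)+o(1)$ on $[A_-,A_+]^3$.

Subtract two consecutive equations at an index where $D=|A_{i+1}-A_i|$ is largest. This gives $(10-o(1))D\le(2+o(1))D$, so eventually $D=0$. All gaps are then equal.

### 3. Instability of the splay state

Let $s_j=jT/N$ and $w=e^{-\mu T}$, with $\operatorname{Re}\mu\ge0$. The vector $(e^{\mu s_j})$ is an eigenvector of $\Lambda$ with eigenvalue $\lambda+\Sigma_N(0)-\Sigma_N(\mu)$, where
$$
\Sigma_N(\mu)=\frac1N\sum_{r\ge1}e^{-\mu rT/N}k'(rT/N).
$$
This Riemann sum differs from $T^{-1}\int_0^\infty e^{-\mu s}k'\,ds$ by at most
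$$
(\|k''\|_1+|\mu|\,\|k'\|_1)/N=O\big((1+\alpha+|\mu|)/N\big).
$$
Likewise $V=1/T+O(1/N)$, so $T\to1/\nu$ by Eq. (7). If $\alpha$ tends to a limit in $(\alpha_c,\infty]$, then $\Sigma_N\to\Sigma$ locally uniformly.

In model C, the choice $\mu=2\pi i\nu$ gives a zero of $\chi$ in $\mathcal D$. In model A, the eigenvalue tends to zero exactly at the roots of Eq. (10). Hurwitz's theorem gives a zero in $\mathcal D$ whenever the limiting Eq. (10) has a root with $\operatorname{Re}\mu>0$.

It remains to check that such a root exists for $\alpha=\infty$. Put $\mu=\mu'+2\pi il\nu$ and let $l\to\infty$. Equation (10) tends to $1/(e^{(1+\mu')/\nu}-1)=a-1$, which has a positive root. By Hurwitz's theorem, Eq. (10) has a root with $\operatorname{Re}\mu>0$ for $\alpha=\infty$, and hence for all large $\alpha$. This also shows that $\alpha_c<\infty$. ∎

## Appendix C: Narrow pulses and many clusters

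Under the hypotheses of Proposition 2, we show that $n$ is bounded. Suppose that $n\to\infty$. On a subsequence $T$ and $V$ converge, and we use the same letters, and $\mathcal D$, for the limits.

Write $\Lambda=\Lambda_0-W$, where $W$ collects the terms $l\ge1$ of Eq. (9). The matrix $\Lambda_0$ is lower triangular, so
$$
d(\lambda):=\frac{\chi(\lambda)}{\prod_i(\lambda+p_i)}=\det(I-\Lambda_0^{-1}W).\tag{C1}
$$
All norms below are maximum norms.

### 1. A positive fraction of the $p_i$ stays below zero

Consider four consecutive gaps covering $[0,H]$, and suppose that $VHe^{\alpha H}<1/N$. By Eq. (B1), $Y'(x)<Y'(x')$ whenever $x<x'$ lie in different gaps. But $Y$ vanishes in each gap. So $Y'\ge0$ somewhere in the first two gaps and $Y'\le0$ somewhere in the last two, a contradiction.

Hence $\alpha He^{\alpha H}\ge\alpha/(NV)$, which is bounded below. At least $n/4$ gaps thus have $\alpha h_i$ bounded below. By Lemma 2 there is $\delta_0>0$ such that
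$$
E_i\le V-\delta_0\quad\text{for at least } n/8\text{ clusters}.\tag{C2}
$$

### 2. Bounds on $d$ in a fixed disc

For a time $t$, consider the sum of $m_j\alpha(1+\alpha u)e^{-\alpha u}$ over all earlier cluster spikes, where $u$ is the age of the spike. Its average over $t$ is $2/T$. Put the origin at a spike-free time where the sum is at most $2/T$, and number the clusters from there. Since $|k'|\le\sigma+k$ and $\sigma(s+u)\le\alpha(1+\alpha u)e^{-\alpha u}$ for $s\geq0$,
$$
\|W\|\le|w|\,(2/T+V)\qquad(|w|\le1).
$$
Moreover $W$ has rank at most 3, because $k'$ solves a third-order linear equation with constant coefficients on $(0,\infty)$.

Let $\operatorname{Re}\lambda\ge V+\delta$ with $\delta>0$, and let $\Lambda_0\xi=q$. With $X_i=\max_{j\le i}|\xi_j|$ and $X_0=0$, row $i$ gives
$$
(\delta+E_i)|\xi_i|\le\|q\|+E_iX_{i-1}+\sum_{j<i}m_jX_j .
$$
It follows that $\delta X_i\le\|q\|+\sum_{j<i}m_jX_j$: directly if $|\xi_i|\ge X_{i-1}$, and by induction otherwise. Gronwall's inequality gives $\|\Lambda_0^{-1}\|\le e^{1/\delta}/\delta$.

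Consequently $\|\Lambda_0^{-1}W\|\le1/2$ on a fixed disc $B\subset\mathcal D\cap\{\operatorname{Re}\lambda>V\}$. In model C, take $B$ far to the right. In model A, take a small disc around $V+b/g$, where $w$ vanishes. By the rank bound,
$$
1/8\le|d|\le27/8\quad\text{on }B.\tag{C3}
$$

### 3. Contradiction

Since $\chi$ has no zero in $\mathcal D$, the functions
$$
H_n=\frac1n\ln|\chi|-\frac1n\sum_i\ln(1+E_i)
$$
are eventually harmonic near each compact subset of $\mathcal D$. The absolute sum of row $i$ of $\Lambda$ is at most $|\lambda|+2(E_i+V)$. So the $H_n$ are locally bounded above, uniformly in $n$.

On a subsequence, $n^{-1}\sum_i\delta_{E_i}$ converges weakly to a probability measure $P$ on $[0,\infty]$. By Eq. (C3), on $B$ the functions $H_n$ converge to
$$
H^*(\lambda)=\int\ln\frac{|\lambda-V+x|}{1+x}\,dP(x),
$$
where the integrand is 0 at $x=\infty$. By Harnack's theorem, a further subsequence converges to a harmonic function on all of $\mathcal D$.

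This function equals $H^*$ on $B$. Both are harmonic on the connected set $\mathcal D\setminus(0,V]$, so they agree there, and hence almost everywhere. The distributional Laplacian of $H^*$ therefore vanishes in $\mathcal D$. But this Laplacian is $2\pi$ times the image of $P$ under $x\mapsto V-x$. Thus $P([0,V))=0$, which contradicts Eq. (C2). ∎

## Appendix D: Narrow pulses and few clusters

We complete the proof of Proposition 2. It suffices to treat subsequences on which $n$ is fixed, $T,V,s_i,m_i$ converge, and $p_i\to\bar p_i\in[-V,\infty]$. We write $\doteq$ for equality up to terms exponentially small in $\alpha$.

Number the clusters so that the longest gap ends at $s_1=0$. For $s\in[0,s_n]$, the spikes of earlier periods are then at least $T/n$ old. Their contribution to $E$ is exponentially small. By Eq. (3), their contribution to $U$ is $U_-(s)\doteq\theta c_0e^{-s}\sum_jm_je^{s_j}$, and this relation may be differentiated. Since $U_-(0)=V$,
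$$
\theta c_0\sum_jm_je^{s_j}\doteq V,\qquad U_-'(s)\doteq-Ve^{-s},\qquad W_{ij}\doteq-\theta c\,m_je^{s_j-s_i}.\tag{D1}
$$
Whenever $\|\Lambda_0^{-1}\|$ is at most a power of $\alpha$, Eq. (C1) therefore gives
$$
d\doteq1+\theta c\sum_jm_je^{s_j}\xi_j,\qquad (\Lambda_0\xi)_i=e^{-s_i}.\tag{D2}
$$

### 1. All clusters approach one time

Let $\tau_1<\dots<\tau_R$ be the distinct limits of the $s_i$. The clusters tending to $\tau_r$ form a *group*, with limiting mass $M_r$.

If $j$ belongs to an earlier group than $i$, then $\sigma(s_i-s_j)\to0$ and $k(s_i-s_j)-e^{s_j-s_i}\to0$. In particular, the first cluster of each group has $\bar p_i=-V$. Now compare $U=V$ at $s_i$ and at the first cluster of the same group. The terms from outside the group have bounded derivative there, so $m_jk(s_i-s_j)\to0$ for $i,j$ in one group.

Let $\lambda$ range over a compact subset of $\mathcal D$ that avoids the points $-\bar p_i$. Then $(1+E_i)/|\lambda+p_i|$ is bounded. The off-diagonal entries in row $i$ of $\Lambda_0$ have absolute sum at most $1+E_i$, so $\Lambda_0^{-1}$ is bounded. Row $i$ of the system in Eq. (D2) is
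$$
(\lambda-V)\xi_i+\sum_{j<i}m_j\sigma(s_i-s_j)(\xi_i-\xi_j)+\sum_{j<i}m_jk(s_i-s_j)\xi_j\doteq e^{-s_i}.
$$
Up to $o(1)$ it is solved by the vector equal to $e^{-\tau_r}\eta_r$ on group $r$, where
$$
(\lambda-V)\eta_r=1-\sum_{r'<r}M_{r'}\eta_{r'} .
$$
So $\xi$ converges to this vector. With $x=V-\lambda$, the recursion gives $1-\sum_rM_r\eta_r=\prod_r(1+M_r/x)$. Since $c=b+\kappa x$,
$$
d\to\frac{Q(x)}{x^R},\qquad Q(x)=(1+b+\kappa x)x^R-(b+\kappa x)\prod_{r}(x+M_r).
$$
The polynomial $Q$ has degree $R$ and leading coefficient $1-\kappa$.

Divide $\chi$ by the product of those $p_i$ that diverge. The quotient converges to
$$
\pm\,Q(V-\lambda)\,{\prod}'(\lambda+\bar p_i),\tag{D3}
$$
where the product runs over the clusters that have finite $\bar p_i$ and are not first in their group. By the maximum principle the convergence is locally uniform in all of $\mathcal D$. By Hurwitz's theorem, the function (D3) has no zero in $\mathcal D$.

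Suppose $R\ge2$. In model C the roots of $Q$ sum to $b$. The corresponding values of $\lambda$ sum to $RV-b>0$, so one of them lies in $\mathcal D$.

In model A, $1/w=e^{-T}(1+b+\kappa x)/(b+\kappa x)$. Evaluating $Q$ at $-b/\kappa$ and at $-(1+b)/\kappa$ shows that the product of $1/w$ over the roots of $Q$ is
$$
\prod_r\frac{e^{-T}(1+b-\kappa M_r)}{b}=\prod_r\Big[1+\frac{\kappa\,(V-M_rc_0)}{b\,(1+c_0)}\Big]>1 .
$$
The inequality holds because $V\ge c_0$ and some $M_r<1$. Again a root lies in $\mathcal D$.

Hence $R=1$, and Eq. (D3) shows that $\bar p_i\ge0$ for all $i\ge2$. All $s_i$ tend to 0, so Eqs. (7) and (D1) give $V,c_0\to V_*$. Since $\bar p_1<0$, the first cluster is a single neuron, and $n\ge2$.

### 2. The second cluster

The condition $U(s_2)=U(0)$ reads
$$
k(s_2)/N=U_-(0)-U_-(s_2)=(V_*+o(1))\,s_2 .\tag{D4}
$$
With $y=(\alpha-1)s_2$, Eq. (3) turns this into $f(y)=(1+o(1))NV_*/\alpha$. Also,
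$$
p_2=\frac{k'(s_2)}N+U_-'(s_2)=V_*\Big[\frac{yF'(y)}{F(y)}-1\Big]+o(1).\tag{D5}
$$
The bracket is bounded, tends to $1$ at 0 and to $-1$ at infinity, and changes sign only at $y_*$. Thus $\bar p_2\ge0$ implies $\limsup y\le y_*$.

### 3. There is no third cluster

Suppose $n\ge3$. By Lemma 2, $\lambda_0=\max_{i\ge2}(-p_i)$ is positive. It tends to 0, since $\bar p_i\ge0$. Lemma 2 then also gives $\alpha h_i\to0$ for $2\le i<n$, so $\alpha s_n$ is bounded. Hence, eventually,
$$
k'(s)\ge\alpha^2s\,(e^{-\alpha s}-s/2)\ge0\qquad(0\le s\le s_n),\tag{D6}
$$
and the off-diagonal entries of $\Lambda_0$ are nonpositive.

Let $\lambda\in[\lambda_0+\alpha^{-4},V_*/2]$. On this interval $\|\Lambda_0^{-1}\|$ is at most a power of $\alpha$. Define $\zeta$ by $(\Lambda_0\zeta)_i=1-e^{-s_i}$. Then $\zeta_1=0$, and forward substitution gives
$$
\zeta_i\ge\frac{1-e^{-s_i}}{\lambda+p_i}>0\qquad(i\ge2).
$$
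By Eq. (D1), the sum of row $i$ of $\Lambda_0$ is
$$
\lambda+U_-'(s_i)\doteq(\lambda-V)e^{-s_i}+\lambda(1-e^{-s_i}).
$$
So $(\lambda-V)\xi_i\doteq1-\lambda\zeta_i$. Inserting this into Eq. (D2),
$$
(\lambda-V)\,d\doteq\lambda\Big[1-\frac{\kappa V}{c_0}-\theta c\sum_jm_je^{s_j}\zeta_j\Big].\tag{D7}
$$
At the right endpoint $\Lambda_0^{-1}$ is bounded, so $\zeta\to0$ and the bracket tends to $1-\kappa>0$.

At the left endpoint, the index attaining $\lambda_0$ has $m_i\zeta_i\ge\alpha^4(1-e^{-s_2})/N$. Equation (D4) and $k\le\alpha^2s^2/2$ give $s_2\ge(2V_*-o(1))N/\alpha^2$, so this term diverges. Since $c\ge b$, the bracket tends to $-\infty$.

As $\lambda\ge\alpha^{-4}$, the exponentially small errors do not affect these signs. The real continuous function $d$ therefore vanishes inside the interval, and so does $\chi$. This contradicts Lemma 1. Hence $n=2$, and Proposition 2 is proved. ∎

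## Appendix E: The solitary state

### 1. Existence and uniqueness

Place one neuron at 0 and the others at $\Delta=y/(\alpha-1)$. Near the origin $K=k+K_-$, where
$$
K_-(s)=\sum_{l\ge1}k(s+lT)\doteq\theta c_0e^{-s},
$$
and this relation may be differentiated in $s$ and $T$ any fixed number of times. The earlier spikes contribute $U_-(s)=[K_-(s)+(N-1)K_-(s-\Delta)]/N$. Equations (7) become
$$
\frac{k(\Delta)}{\Delta}=-N\int_0^1U_-'(x\Delta)\,dx,\qquad c_0=b+\kappa U_-(0).
$$
Use $c_0$ as a variable in place of $T$. The second equation is $(1-\kappa)c_0=b+o(1)$, with an error that is small in $C^1$ on compact sets of $(y,c_0)$. It determines $c_0$ uniquely as a function of $y$, and this function tends to $V_*$ in $C^1$. By Eq. (3), the first equation is then
$$
f(y)=\frac N\alpha\,[V_*+r(y)],\qquad r\to0\ \text{ in }C^1[0,y_*+1].\tag{E1}
$$
Choose $\delta\in(0,1)$ with $f(y_*+\delta)>\beta$. On $[0,y_*+\delta]$ the function $f-\beta$ has exactly one zero $y_-$, with $y_-<y_*$ and $f'(y_-)>0$. At $y=0$ the left side of Eq. (E1) is smaller than the right side. So Eq. (E1) eventually has exactly one root in this interval. The root is positive and tends to $y_-$.

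### 2. Stability

Equations (D1), (D4) and (D5) apply to this state. They give $p_2\to\bar p>0$, so the large cluster does not split. They also give
$$
\Lambda=\begin{pmatrix}\lambda-V_*&0\\-\bar p-V_*&\lambda+\bar p\end{pmatrix}+(V_*-\kappa\lambda)\begin{pmatrix}m_1&m_2\\m_1&m_2\end{pmatrix}+o(1).
$$
Hence $\chi\to(1-\kappa)\lambda(\lambda+\bar p)$. In model C, $\chi$ is a monic quadratic. In model A, the convergence is uniform on a neighborhood of the closed disc $\overline{\mathcal D}$. In both cases $\chi$ eventually has at most one zero in $\overline{\mathcal D}$, counted with multiplicity, and this zero is $\lambda=0$. Lemma 1 completes the proof of Proposition 3. ∎

### 3. Basin of attraction in model C

To prove Corollary 2 it suffices, by compactness, to treat sequences as in Proposition 3. Let indices label oscillators, put $x_i=s_i-s_1$, and order them so that $0<x_2\le\dots\le x_N$. Uniqueness of solutions preserves this order. By Eq. (6),
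$$
\dot x_i=\frac\gamma N\sum_j\Psi(x_i,x_j),\qquad \Psi(x,x')=K(-x')-K(x-x').
$$
For $x,x'\in[0,y_*/\alpha]$ and large $\alpha$,
$$
\partial_{x'}\Psi=k'(x-x')+K_-'(x-x')-K_-'(-x')\ge0,
$$
by the estimate in Eq. (D6) and the convexity of $K_-$ near 0. Therefore, as long as $x_N\le y_*/\alpha$,
$$
\dot x_2\ge\psi(x_2),\qquad \dot x_N\le\psi(x_N),\qquad \psi(x)=\frac\gamma N\big[\Psi(x,0)+(N-1)\Psi(x,x)\big].
$$
The sign of $\psi(x)$ is that of the right side minus the left side of Eq. (E1), at $y=(\alpha-1)x$. So $\psi>0$ on $(0,\Delta)$ and $\psi<0$ on $(\Delta,y_*/\alpha]$. The region is thus forward invariant, and all $x_i$ with $i\ge2$ tend to $\Delta$. ∎
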